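# Learned Inputs and Learned Synapses Are Interchangeable in Random Recurrent Networks, Up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural circuit can learn by changing its synapses or by changing the constant inputs (biases) that it receives. Neuroscience would like to tell these mechanisms apart, and machine learning would like to replace the first by the second. Existing theory shows that good biases exist, but it does not say how the two ways of learning compare. Here we study a random recurrent network with $N$ neurons and $k$ input and output channels. We prove that gradient descent on its $N$ constant inputs and gradient descent on its $N(N+k)$ incoming synapses carry out the same learning process, as does every mixture of the two. This holds for all training sequences at once, provided that stimuli modulate the neurons weakly and the cumulative step size is small compared with $\sqrt{N/k}$. Neither condition can be dropped. When such circuits are connected through nonlinear units, input learning reproduces feature learning in fully trained networks of width $k$, using order $k$ trained parameters instead of order $k^2$.

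**Keywords:** random networks; recurrent neural networks; bias learning; synaptic plasticity; identifiability; learning dynamics

## Introduction

When an animal adapts a movement, has the local circuit been rewired, or is it being driven differently? Perich, Gallego, and Miller (2018) found that the relationships among motor cortical neurons survive rapid adaptation, which points to a change of input. Feulner et al. (2022) then showed in simulations that local plasticity can leave a very similar trace. Motivated by this ambiguity, Williams et al. (2024, 2025) showed that wide random networks approximate arbitrary continuous functions and finite trajectories when only their biases are tuned. Expressivity therefore cannot decide between the hypotheses. One might still hope to decide by watching learning unfold, since a mechanism with one parameter per neuron would seem bound to generalize differently from a mechanism with thousands.

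In Machine Learning (ML), the same comparison arises because tuning biases can rival tuning all weights (Zaken, Ravfogel, & Goldberg, 2021). Williams et al. (2024) left open whether it needs more or fewer trained parameters. Neuronal gains can reshape the output of a fixed network (Stroud, Porter, Hennequin, & Vogels, 2018), and about $k^2$ gains between two random matrices can represent any $k\times k$ matrix (Giannou, Rajput, & Papailiopoulos, 2023). For the training process itself, Chaudhari and Moura (2026) show that bias learning in a wide shallow network reduces to least squares.

We borrow several ideas from the theory of weight training. These are linearization in the parameters (Jacot, Gabriel, & Hongler, 2018), the reduction of a wide linear Recurrent Neural Network (RNN) to a trained filter (Emami et al., 2021), and the observation that linearized networks learn features when joined by bottlenecks (Littwin et al., 2021). Those results keep the number of channels fixed as the width grows. Our use of clipping is in the spirit of Chen and Candès (2015).

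This paper compares the two mechanisms in one and the same RNN, started from zero biases. We first show that the share of learning due to inputs has no leading-order effect on behaviour. We then locate where this equivalence ends. Finally, we extend it to nonlinear networks of circuits, where it answers the parameter question for training runs of fixed length: quadratically fewer parameters suffice.

## Theory

Fix a horizon $T$, a gain $g>0$ and a bound $R\ge1$. Let $\sigma$ be an activation with $\sigma'$ bounded, $\sigma''$ bounded and Lipschitz, and
$$\sigma(0)=0,\qquad \alpha=\sigma'(0)\ne0,\qquad \kappa=\sigma''(0)\neq0 .$$
Examples are GELU, SiLU, and a sigmoid recentred anywhere except at its inflection point. Unless stated otherwise, the constants $C,c_0>0$ depend only on $T,g,R,\sigma$.

On $\mathbb R^k$ we use the inner product $\langle h,h'\rangle=h^\top h'/k$ and its norm $\|\cdot\|$. For sequences $h=(h_1,\dots,h_T)$ the inner product is summed over time, and terms outside $1,\dots,T$ are zero. Matrices carry the operator norm.

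Put $\mu=\sqrt{k/N}$ and let $0<\epsilon\le1$. A *circuit* is the RNN
$$x_n=\sigma\Big(Jx_{n-1}+\frac\epsilon\mu Vh_n+\iota\Big),\qquad z_n=\frac\mu\epsilon\,U(x_n-x_0).\tag{1}$$
Initially, the synapses $K=[J\ \ V]\in\mathbb R^{N\times(N+k)}$ are independent $\mathcal N(0,g^2/N)$ variables. The readout $U\in\mathbb R^{k\times N}$ has independent $\mathcal N(0,1/k)$ entries and never changes. A stimulus of unit norm modulates a typical neuron by order $\epsilon$ and gives an output of order one.

Each trial starts at rest, and the output is measured from rest. We parametrize the constant input $\iota$ by the resting potentials $b\in\mathbb R^N$ that it sustains:
$$\iota=b-J\sigma(b),\qquad x_0=\sigma(b).$$
Initially $b=0$. Write $z=Z(h)$, and $DZ(h)$ for the Jacobian in $h$.

A *protocol of size $\tau$* consists of stimuli $h^s$ and error signals $\delta^s$ of norm at most $R$, for $s=0,1,\dots$, and step sizes with $\sum_{s<t}|\eta_{ts}|\le\tau$ for every $t$. Given an *input share* $\theta\in[0,1]$, the parameters on trial $t$ are
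$$b_t=-\frac{\theta k}{\kappa^2}\sum_{s<t}\eta_{ts}\nabla_bF_s,\qquad K_t=K_0-\frac{(1-\theta)g^2\mu^2}{\alpha^2}\sum_{s<t}\eta_{ts}\nabla_KF_s,\tag{2}$$
where $F_s=\langle\delta^s,Z(h^s)\rangle$ is differentiated at $(b_s,K_s)$.

When $\delta^s$ is the gradient of a loss, (2) is backpropagation through time. Suitable $\eta_{ts}$ give mini-batches, momentum, or decay towards the initial parameters. With decay, a protocol of finite size can run forever. At $\theta=1$ no weight changes, and at $\theta=0$ the constant input stays zero. Let $Z_t(h)$ and $x^t(h)$ be the output and the activity evoked by a probe $h$ on trial $t$.

We compare the circuit with the filter $(W_th)_n=\sum_{l=0}^{T-1}W_{t,l}h_{n-l}$, whose $k\times k$ taps are trained directly:
$$W_{t,l}=\alpha U(\alpha J_0)^lV_0-\lambda_l\sum_{s<t}\eta_{ts}\,\frac1k\sum_n\delta^s_n(h^s_{n-l})^\top,\qquad \lambda_l=g^2(l+1)(\alpha g)^{2l}.\tag{3}$$
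This rule does not involve $\theta$.

**Theorem 0.1** *Let $\tau\ge1$, suppose that $\omega=\tau\sqrt{k/N}\le c_0$, and put $\Lambda=\log(1/\omega)$. With probability at least $1-C/(k\Lambda)$ over the initial weights, the following hold for every $\theta$, every protocol of size $\tau$, every $t$ and every $\|h\|\le R$:*
$$\|Z_t(h)-W_th\|+\|DZ_t(h)-W_t\|\le C\tau(\epsilon+\omega)\Lambda^C,\tag{4}$$
$$\frac1N\sum_{i,n}\min\big(1,|x^t_{i,n}(h)-x^0_{i,n}(h)|^2\big)\le C\omega^2\Lambda^C.\tag{5}$$

Learning can change the output by order $\tau$, so the relative error in (4) is $\epsilon+\omega$, up to logarithms. Both the forward and the backward signals are reproduced. The protocol may depend on the weights and on the circuit's own outputs, and $N$ need only be a large constant multiple of $k$.

Remark: for convex losses, the equivalence survives when each circuit generates its own errors. Let $E$ be the right side of (4). Suppose that $\eta_{ts}=\eta\le c_0$ and $\delta^t=\nabla\ell_t(Z_t(h^t))$, where the $\ell_t$ are convex with 1-Lipschitz gradients bounded by $R$. After tap $l$ is divided by $\sqrt{\lambda_l}$, rule (3) takes gradient steps on smooth convex functions, with an error of Frobenius norm at most $C\eta E$ per step. Such steps are nonexpansive. The outputs for any two shares therefore stay within $C\tau E$ of each other for $\tau/\eta$ trials.

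The next result shows that the equivalence fails for large $\omega$, and also for fixed $\epsilon$.

**Theorem 0.2** *Let $h,\delta$ be nonrandom and vanish after the first time step, with $\|\delta\|=1$. Train by gradient steps on the pair $(h,-\delta)$, and put $F=\langle\delta,Z(h)\rangle$. Let $N/k\to\infty$, with limits taken in probability.*

*(a) Take $\|h\|=1$, $\epsilon\to0$, and nonnegative steps with sum $\tau=\omega\sqrt{N/k}$, where $\omega>0$ is fixed. Synaptic learning ($\theta=0$) gives $F/\tau\to g^2$. If the weights are frozen then, with probability tending to one, no choice of $b$ gives $F/\tau>9g\|\sigma'\|_\infty/\omega$.*

*(b) Fix $\epsilon$ and $v=g^2\|h\|^2>0$. For $\theta\in\{0,1\}$, the change in $F$ after one unit step converges to some $\Delta_\theta(v)>0$. The ratio $\Delta_0/\Delta_1$ is not constant on any interval, so no rescaling of the learning rates makes the mechanisms agree.*

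Within the regime of equivalence, one might try to find $\theta$ by recording. In one *measurement*, an experimenter who knows the initial weights chooses a trial, a probe of norm at most $R$ and a time step. A neuron is then drawn uniformly at random. Its identity is revealed, together with its activity plus independent $\mathcal N(0,1)$ noise.

**Corollary 0.1** *On the event of Theorem 0.1, the laws of $S$ adaptive measurements under $\theta=0$ and $\theta=1$ are within total variation distance $C\sqrt S\,\omega\Lambda^C$. Conversely, if $\epsilon,\omega\to0$ and $S\omega^2\to\infty$, there is an experiment with a protocol of size $\tau$ for which this distance tends to one in probability.*

Deciding thus takes $N/(k\tau^2)$ measurements, up to logarithms.

A single weakly driven circuit is nearly linear. To treat nonlinear tasks, connect $L$ independent circuits, each with its own share $\theta_i$, through populations of $k$ nonlinear units:
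$$y^i_n=A_{i0}B^i\xi_n+\sum_{j=1}^LA_{ij}z^j_{n-1},\qquad h^i_n=\phi(y_n^i),\qquad z^i=Z^i(h^i),\qquad f_n=\langle a_*,z_n^L\rangle .$$
Here $\phi$ and $\phi'$ are Lipschitz and the $A_{ij}$ are fixed scalars. The matrices $B^i\in\mathbb R^{k\times d}$ and the vector $a_*\in\mathbb R^k$ are frozen, with independent standard Gaussian entries. Each trial supplies stimuli $\xi_n$ in the Euclidean unit ball and targets $f_n^*\in[-1,1]$, all fixed in advance. Every circuit learns by (2) with $\eta_{ts}=\eta$, backpropagating the loss $\frac12\sum_n(f_n-f_n^*)^2$.

The *reference network* replaces each circuit by a filter. Its taps start at $(\alpha g)^{l+1}G^{i,l}$, where all entries of the $G^{i,l}$ are independent $\mathcal N(0,1/k)$ variables. They are trained on the same data by gradient descent with rates $\eta\lambda_l$. Tildes mark its variables.

**Theorem 0.3** *Fix the architecture, $\eta$, the number of trials, $p>0$ and $0<\zeta<\nu\le1/2$, and take $\epsilon=(k/N)^\nu$. There is a constant $C$, independent of $k,N,d$ and the data, with the following property. If $N\ge Ck$, the two networks can be coupled so that, with probability at least $1-p$, for all shares $\theta_1,\dots,\theta_L$ and on every trial,*
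$$\max_n|f_n-\tilde f_n|+\max_i\|h^i-\tilde h^i\|\le C(k/N)^\zeta .$$

Remark: take a chain of circuits with $T=L$ and $\phi(0)=0$, and give the stimulus to the first circuit only. The reference network is then an ordinary deep network of width $k$, whose hidden matrices are trained in the feature-learning scaling of Yang and Hu (2021). At any fixed accuracy, $O(k)$ constant inputs reproduce its predictions and its hidden representations. This does not contradict parameter counting, because bounded learning changes each matrix by a bounded amount in nuclear norm.

## Proofs

### Notation

An *array* is an element of $\mathbb R^{N\times T}$, with columns $X_n$. Products of arrays or columns are entrywise. We write $\operatorname{Av}$ for the average over neurons, and $\|X\|_p^p=\sum_n\operatorname{Av}|X_n|^p$. Put $e=\epsilon+\omega$, and let $\tilde O(x)$ denote a quantity bounded by $Cx\Lambda^C$. Note that $\mu\le\omega$.

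We use standard facts about nets, Gaussian concentration and Gaussian matrices (Vershynin, 2018). In particular we work on the event
$$\|J_0\|,\|V_0\|\le3g,\qquad\|U\|\le3/\mu,\tag{6}$$
which fails with probability at most $3\exp(-N/2)$.

Let $\bar X$ be $X$ with its entries clipped to $[-M,M]$, where $M=C\sqrt\Lambda$ for a large $C$. Call $X$ *flat* if $\|X\|_2\le C$ and $\|X-\bar X\|_2=\tilde O(\omega)$. If $X,Y$ are flat and $u$ has entries bounded by $C$, splitting off the clipped parts gives
$$\|uX\|_2=\tilde O(\|u\|_2+\omega),\qquad \|u(XY-\bar X\bar Y)\|_1=\tilde O(\omega\|u\|_2+\omega^2).\tag{7}$$

Write $x_n=\sigma(b)+\epsilon Q_n$. Then (1) becomes
$$P_n=Kw_n,\quad w_n=(Q_{n-1};h_n/\mu),\quad Q_n=q(b,P_n),\quad z_n=\mu UQ_n,\tag{8}$$
where $q(b,P)=[\sigma(b+\epsilon P)-\sigma(b)]/\epsilon$ and the semicolon stacks vectors.

A *system* is a pair $(K,\gamma)$ with $\|K\|\le C$ and $\gamma$ an array with entries bounded by $C$. For sequences $a,c$ of norm at most $R$, its *forward* and *backward* solutions and its *value* are
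$$Y_n=K(\gamma_{n-1}Y_{n-1};c_n/\mu),\qquad X_n=U^\top a_n+J^\top(\gamma_{n+1}X_{n+1}),\qquad \Phi=\sum_n\operatorname{Av}[(U^\top a_n)\gamma_nY_n].$$
By (6), both solutions have $\|\cdot\|_2\le C$.

The *tangent system* of a circuit at $h$ has $\gamma=\sigma'(b+\epsilon P)$ and value $\mu\langle a,DZ(h)c\rangle$. The array $P$ is itself a forward solution, with $c=h$ and with the secant slopes of $\sigma$ in place of $\gamma$.

Let $P^s,w^s,\gamma^s$ be computed on trial $s$ at $h^s$, and let $X^s$ be the backward solution of that tangent system for $a=\delta^s$. Put $\chi^s=[\sigma'(b_s+\epsilon P^s)-\sigma'(b_s)]/\epsilon$. By the chain rule, (2) reads
$$b_t=-\frac{\theta\mu}{\kappa^2}\sum_{s,m}\eta_{ts}X^s_m\chi^s_m,\qquad K_t-K_0=-\frac{(1-\theta)g^2\mu}{\alpha^2N}\sum_{s,m}\eta_{ts}(\gamma^s_mX^s_m)(w^s_m)^\top.\tag{9}$$

The system $(K_0,\alpha)$ has value $\mu\langle a,W_0c\rangle$ and solutions
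$$Y^{\rm lin}_n(c)=\frac1\mu\sum_{j\ge0}(\alpha J_0)^jV_0c_{n-j},\qquad X^{\rm lin}_n(a)=\sum_{j\ge0}(\alpha J_0^\top)^jU^\top a_{n+j}.$$
Denote their clipped versions by $\hat Y(c)$ and $\hat X(a)$. Define
$$\Sigma_{nm}(c,c')=g^2\sum_{j\ge0}(\alpha g)^{2j}\langle c_{n-j},c'_{m-j}\rangle,\qquad \Pi_{nm}(a,a')=\sum_{j\ge0}(\alpha g)^{2j}\langle a_{n+j},a'_{m+j}\rangle .$$
A lag $l$ splits into two nonnegative lags in $l+1$ ways. Hence (3) is equivalent to
$$\langle a,(W_t-W_0)c\rangle=-\sum_s\eta_{ts}\sum_{n,m}\Pi_{nm}(a,\delta^s)\,\Sigma_{nm}(c,h^s).\tag{10}$$

Synaptic learning will produce the terms of (10) as products of two population averages. Input learning will produce them as single averages of fourfold products. These agree because a neuron's forward and backward signals are nearly independent.

### Two lemmas

**Lemma 0.1** *Consider two systems, the second marked by primes.*

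*(a) Suppose that $\|K-K'\|+\|\gamma-\gamma'\|_2+\|a-a'\|+\|c-c'\|\le\rho$. If $Y$ is flat, then $\|Y-Y'\|_2+\|\gamma Y-\gamma'Y'\|_2=\tilde O(\rho+\omega)$. The same holds for $X$.*

*(b) If $a=a'$ and $c=c'$, then with $w'_n=(\gamma'_{n-1}Y'_{n-1};c_n/\mu)$,*
$$\Phi'-\Phi=\sum_n\operatorname{Av}[X_n(\gamma'_n-\gamma_n)Y'_n]+\sum_n\operatorname{Av}\big[(\gamma_nX_n)\,\big((K'-K)w'_n\big)\big].\tag{11}$$

*Proof.* By (7), $\|(\gamma-\gamma')Y\|_2=\tilde O(\rho+\omega)$. Subtracting the two recursions and iterating $T$ times proves (a).

For (b), put $D_n=\gamma_n'Y_n'-\gamma_nY_n$. Then
$$D_n-\gamma_n(JD_{n-1})=(\gamma_n'-\gamma_n)Y_n'+\gamma_n\big((K'-K)w_n'\big).$$
Multiply by $X_n$, average, and sum over $n$. By the backward recursion the left side becomes $\sum_n\operatorname{Av}[(U^\top a_n)D_n]=\Phi'-\Phi$. ∎

**Lemma 0.2** *With probability at least $1-C/(k\Lambda)$, the following hold for all $h,a,a',c,c'$ of norm at most $R$.*

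*(a) In the initial circuit at $h$, the array $P$ and both solutions of the tangent system are flat.*

*(b) Up to errors $\tilde O(\omega)$,*
$$\operatorname{Av}[\hat X_n(a)\hat X_m(a')]=\Pi_{nm}(a,a'),\qquad \operatorname{Av}[\hat Y_n(c)\hat Y_m(c')]=\Sigma_{nm}(c,c'),$$
$$\operatorname{Av}[\hat X_n(a)\hat X_m(a')\hat Y_n(c)\hat Y_m(c')]=\Pi_{nm}(a,a')\,\Sigma_{nm}(c,c').$$

*(c) $\|DZ_0(h)-W_0\|=\tilde O(\tau e)$.*

*Proof.* Take an $\omega$-net of the ball of radius $R$, with at most $\exp(Ck\Lambda)$ points. An $\ell/\sqrt N$-Lipschitz function of standard Gaussian variables lies within $C\ell\mu\sqrt\Lambda$ of its mean, except with probability $\exp(-C'k\Lambda)$. We can make $C'$ large by increasing $C$. Such bounds therefore hold simultaneously for all quadruples of net points.

(a) Fix net points $h,a,c$. The $2T$ columns of $P$ and $Y$ arise by applying $K_0$ to vectors of Euclidean length at most $C\sqrt N$, each determined by the earlier results. Orthonormalize these vectors in order, choosing any new direction if one is redundant. The images of the resulting directions under $\sqrt NK_0/g$ are independent standard Gaussian vectors $G_1,\dots,G_{2T}$.

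Consequently $|P_n|,|Y_n|\le C\sum_j|G_j|$ entrywise. The quantity $\|(C\sum_j|G_j|-M)_+\|_2$ has mean at most $C\omega$ and is $C/\sqrt N$-Lipschitz. Thus $P$ and $Y$ are flat.

Given $K_0$, the array $X$ is a linear function of $\sqrt kU$. Its entries have variance at most $C$, and it is $C/\sqrt N$-Lipschitz in $\|\cdot\|_2$. The same argument shows that it is flat.

To leave the net, note that $P$ and $\gamma$ are $C$-Lipschitz in $h$, and apply Lemma 0.1(a) with $\rho=C\omega$. The case $h=0$ shows that $X^{\rm lin}$ and $Y^{\rm lin}$ are flat.

(b) Start from a coordinate vector $o_0$. Let $o_{j+1}$ be the normalized part of $J_0^\top o_j$ orthogonal to $o_0,\dots,o_j$. Given the past, $J_0^\top o_j$ is $\mathcal N(0,g^2I/N)$, so its mean squared Euclidean distance from $go_{j+1}$ is at most $C/N$. On the event (6), the mean squared distance between $(J_0^\top)^jo_0$ and $g^jo_j$ is therefore at most $C/N$, for $j<T$.

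Average over the coordinate vectors and apply Markov's inequality. Except with probability $C/(N\omega^2\Lambda)\le C/(k\Lambda)$, this gives
$$\big\|\operatorname{diag}\big(J_0^j(J_0^\top)^{j'}\big)-g^{2j}\mathbf 1_{j=j'}\big\|_2\le\omega\sqrt\Lambda\qquad(j,j'<T),$$
and likewise with $J_0$ and $J_0^\top$ exchanged.

Condition on such a $J_0$. The arrays $X^{\rm lin}$ and $Y^{\rm lin}$ are now independent centred Gaussian arrays. At neuron $i$, the covariance of $Y_n^{\rm lin}(c)$ and $Y_m^{\rm lin}(c')$ is
$$g^2\sum_{j,j'}\alpha^{j+j'}\big(J_0^j(J_0^\top)^{j'}\big)_{ii}\langle c_{n-j},c'_{m-j'}\rangle .$$
These covariances are bounded, and they differ from $\Sigma_{nm}$ by $\tilde O(\omega)$ on average over $i$. The same holds for $X^{\rm lin}$ and $\Pi_{nm}$. Clipping changes each covariance by at most $C\omega$.

All three averages thus have the stated means, up to $\tilde O(\omega)$. They are $CM^3/\sqrt N$-Lipschitz in the underlying standard Gaussians, and $CM^3$-Lipschitz in $a,a',c,c'$ on (6). The net argument proves (b).

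(c) Fix net points $h,a,c$, and put $D=\gamma Y-\alpha Y^{\rm lin}(c)$ for the initial tangent system at $h$. Given $K_0$, the variable
$$\langle a,(DZ_0(h)-W_0)c\rangle=\frac1\mu\sum_n\operatorname{Av}[(U^\top a_n)D_n]$$
is a centred Gaussian with standard deviation at most $C\|D\|_2/\sqrt k$. By a union bound it is at most $C\sqrt\Lambda\|D\|_2$ in absolute value on the whole net.

Since $\|\gamma-\alpha\|_2\le C\epsilon$, Lemma 0.1(a) gives $\|D\|_2=\tilde O(e)$. Bilinearity in $a,c$ then gives $\|DZ_0(h)-W_0\|=\tilde O(e)$ for $h$ in the net.

Moving $h$ by at most $\omega$ moves $\gamma$ by at most $C\epsilon\omega$ in $\|\cdot\|_2$. By (11) and (7), it moves $\mu DZ_0(h)$ by $\tilde O(\epsilon\omega+\omega^2)$. As $\omega/\mu=\tau$, this proves (c). ∎

### Single circuits

*Proof of Theorem 0.1.* We work on the event of Lemma 0.2. The rest of the argument is deterministic.

**Step 1: the weights move little.** Suppose that $\|K_s-K_0\|\le1$ for all $s<t$. Because $\sigma'$ is bounded, the arrays $P^s,Q^s,X^s$ have $\|\cdot\|_2\le C$, whatever $b_s$ may be. Then (9) gives $\|K_t-K_0\|\le C\omega$. For small $c_0$, induction yields this bound for every $t$.

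**Step 2: most resting potentials move little.** Put $\beta=\sup_t\|\min(1,|b_t|)\|_2$. Fix a probe $h$. Use unprimed letters for the initial circuit and primed letters for trial $t$.

The function $q$ is $C$-Lipschitz in $P$, and $|q(b,P)-q(0,P)|\le C|P|\min(1,|b|)$. Since $P$ is flat, (7) and (8) give
$$\|P'-P\|_2+\|\gamma'-\gamma\|_2=\tilde O(\beta+\omega).\tag{12}$$
By Lemma 0.1(a), each of $P',X',Y'$ lies within $\rho=\tilde O(\beta+\omega)$ of its clipped version. This applies in particular to $P^s$ and $X^s$.

Entrywise, we have $|\chi^s|\le C|P^s|$ and
$$|X^sP^s|\le M|P^s|+M|X^s-\bar X^s|+|X^s-\bar X^s|\,|P^s-\bar P^s| .$$
Hence (9) gives $|b_t|\le u_1+u_2$, with $u_1,u_2\ge0$, $\|u_1\|_2\le CM\omega$ and $\|u_2\|_1\le C\omega\rho^2$. Since $\min(1,u_2)^2\le u_2$,
$$\beta\le CM\omega+\tilde O\big(\sqrt\omega\,(\beta+\omega)\big).$$
For small $c_0$, the multiple of $\beta$ on the right can be absorbed into the left. Thus $\beta=\tilde O(\omega)$, and $P',X',Y'$ are flat on every trial.

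Inequality (5) follows from this bound, from (12), and from $x^t(h)=\sigma(b_t+\epsilon P')$.

**Step 3: the learned potentials.** All tangent and secant slopes are now within $\tilde O(e)$ of $\alpha$ in $\|\cdot\|_2$. Compare with $(K_0,\alpha)$ using Lemma 0.1(a). On every trial, with errors $\tilde O(e)$ in $\|\cdot\|_2$,
$$X\approx\hat X(a),\quad \gamma X\approx\alpha\hat X(a),\quad Y\approx\hat Y(c),\quad\gamma Y\approx\alpha\hat Y(c),\quad P\approx\hat Y(h),\quad Q\approx\alpha\hat Y(h).\tag{13}$$

By the mean value theorem, $\chi^s=(\kappa+u)P^s$, where $u$ has bounded entries and $\|u\|_2\le C(\beta+\epsilon)$. By (7), $\chi^s\approx\kappa\hat Y(h^s)$ in the same sense. Cauchy–Schwarz in (9) now gives
$$\|b_t-\hat b_t\|_1=\tilde O(\omega e),\qquad\text{where}\quad \hat b_t=-\frac{\theta\mu}\kappa\sum_{s,m}\eta_{ts}\hat X_m(\delta^s)\hat Y_m(h^s).$$
Every entry of $\hat b_t$ is $\tilde O(\omega)$.

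Together with (12), this shows that $\gamma'=\sigma'(b_t+\epsilon P')$ is within $\tilde O(\omega e)$ of $\sigma'(\hat b_t+\epsilon P)$ in $\|\cdot\|_1$. Also, entrywise,
$$|\sigma'(\hat b_t+\epsilon P)-\sigma'(\epsilon P)-\kappa\hat b_t|\le C|\hat b_t|\,(|\hat b_t|+\epsilon|P|).$$
Therefore, for every $n$,
$$\|\gamma_n'-\gamma_n-\kappa\hat b_t\|_1=\tilde O(\omega e).\tag{14}$$

**Step 4: the two contributions.** Identity (11) expresses $\mu\langle a,(DZ_t(h)-DZ_0(h))c\rangle$ as two sums.

In the first sum, $\|\gamma'-\gamma\|_2=\tilde O(\omega)$. Clipping $X$ and $Y'$ costs $\tilde O(\omega^2)$, by (7). Replacing the clipped arrays by $\hat X(a)$ and $\hat Y(c)$ costs $\tilde O(\omega e)$, by (13). Replacing $\gamma'_n-\gamma_n$ by $\kappa\hat b_t$ costs $\tilde O(\omega e)$, by (14). What remains is
$$-\theta\mu\sum_s\eta_{ts}\sum_{n,m}\operatorname{Av}[\hat X_n(a)\hat X_m(\delta^s)\hat Y_n(c)\hat Y_m(h^s)].$$
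By Lemma 0.2(b) and (10), the first sum is $\theta\mu\langle a,(W_t-W_0)c\rangle+\tilde O(\omega e)$.

By (9), the second sum equals
$$-\frac{(1-\theta)g^2\mu}{\alpha^2}\sum_s\eta_{ts}\sum_{n,m}\operatorname{Av}[\gamma_nX_n\gamma^s_mX^s_m]\;\frac{(w^s_m)^\top w'_n}N .$$
Apply (13) and Lemma 0.2(b), which introduce errors $\tilde O(e)$. The average becomes $\alpha^2\Pi_{nm}(a,\delta^s)$. The last factor becomes
$$\alpha^2\Sigma_{n-1,m-1}(c,h^s)+\langle c_n,h^s_m\rangle=\Sigma_{nm}(c,h^s)/g^2 .$$
So the second sum is $(1-\theta)\mu\langle a,(W_t-W_0)c\rangle+\tilde O(\omega e)$.

Adding the two sums eliminates $\theta$. Dividing by $\mu$ and using Lemma 0.2(c) gives $\|DZ_t(h)-W_t\|=\tilde O(\tau e)$. Since $Z_t(0)=0$, integrating along the segment from $0$ to $h$ completes (4). ∎

### Limits of the equivalence

*Proof of Theorem 0.2.* Only the first time step matters. Put $X=U^\top\delta_1$ and $P=Vh_1/\mu$, so that $F=\mu^{-1}\operatorname{Av}[Xq(b,P)]$. Let $P_*$ be the initial value of $P$. The entries of $X$ and $P_*$ are independent centred Gaussians, with variances $1$ and $g^2\|h\|^2$ respectively.

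(a) At $\theta=0$, a step of size $\eta$ adds $g^2\mu\eta\,\sigma'(\epsilon P)X/\alpha^2$ to $P$. Thus $|P|\le u:=|P_*|+C\omega|X|$ throughout training. At the end, entrywise,
$$q(0,P)=\alpha P_*+g^2\omega X+O(\epsilon u^2).$$
The law of large numbers gives $\mu F\to g^2\omega$, which is the first claim. With frozen weights, (6) gives $|F|\le\|U\|\,\|\sigma'\|_\infty\|V_0\|\le9g\|\sigma'\|_\infty/\mu$ for every $b$.

(b) At $\theta=1$, the step sets $b=\mu X[\sigma'(\epsilon P_*)-\alpha]/(\epsilon\kappa^2)$. At $\theta=0$, it adds $\mu v\,\sigma'(\epsilon P_*)X/\alpha^2$ to $P$. Expanding $q$ to first order leaves an error $O(\mu\operatorname{Av}|X|^3)$ in $F$, with a constant depending on $\epsilon$ and $v$. Hence, for $G\sim\mathcal N(0,v)$,
$$\Delta_1(v)=\frac{\mathbb E[(\sigma'(\epsilon G)-\alpha)^2]}{\epsilon^2\kappa^2},\qquad \Delta_0(v)=\frac{v\,\mathbb E[\sigma'(\epsilon G)^2]}{\alpha^2}.$$
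Both functions are positive and real analytic for $v>0$. The first is bounded. The second grows at least like $\sqrt v$, since $|\sigma'|\ge|\alpha|/2$ near zero. Their ratio is therefore analytic and nonconstant, so it is not constant on any interval. ∎

*Proof of Corollary 0.1.* For a given measurement, let $u\in\mathbb R^N$ be the difference in activity between the hypotheses. Conditionally on the past, the Hellinger affinity of the measurement is
$$\operatorname{Av}\exp(-u^2/8)\ge1-\operatorname{Av}\min(1,u^2)\ge1-\tilde O(\omega^2),$$
by (5). The affinity $\mathcal A$ of the whole record is then at least $1-\tilde O(S\omega^2)$. Total variation lies between $1-\mathcal A$ and $\sqrt{2(1-\mathcal A)}$, which proves the first claim.

For the converse, take one step of size $\tau$ on the pair of Theorem 0.2 with $\|h\|=1$, and then measure at rest. The activity is zero if $\theta=0$. If $\theta=1$, each neuron with $|X|,|P_*|\in[1,2]$ has activity at least $c_0\omega$ in absolute value, once $\epsilon$ and $\omega$ are small. The fraction of such neurons converges to a positive constant. After decreasing $c_0$, we get $\mathcal A\le(1-c_0\omega^2)^S\to0$. ∎

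### Networks of circuits

We use the following part of the Tensor Program master theorem (Yang, 2020, Appendix E; Yang & Hu, 2021, Theorem 7.4). Consider a fixed finite computation on $\mathbb R^k$. It starts from independent standard Gaussian vectors, independent matrices with $\mathcal N(0,1/k)$ entries, and scalars that converge as $k\to\infty$. Each step does one of three things:

- It multiplies a vector by one of the matrices or by its transpose.
- It applies entrywise a function of earlier vectors and scalars whose local Lipschitz constant grows at most polynomially.
- It averages the entries of a vector.

Then every scalar in the computation converges almost surely to a finite constant.

*Proof of Theorem 0.3.* In both networks the error signals obey
$$\delta^j_n=\mathbf 1_{j=L}(f_n-f_n^*)a_*+\sum_iA_{ij}\,\phi'(y^i_{n+1})\,\psi^i_{n+1},\qquad \psi^i=DZ^i(h^i)^\top\delta^i,$$
where the filter replaces $DZ^i$ in the reference network.

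**Moments.** Fix an even integer $m>2$. We claim that there is a constant $C_1$, independent of $k,d$ and the data, such that the following holds with probability at least $1-p/2$. Every $\|G^{i,l}\|$ is at most $C_1$. The vector $a_*$ and every vector $\tilde y^i_n,\tilde h^i_n,\tilde z^i_n,\tilde\delta^i_n,\tilde\psi^i_n$ have normalized $\ell_m$ norm at most $C_1$.

The matrix bound is standard. The law of the vectors depends on the stimuli only through their inner products. We may therefore fix $d$ and let the data range over a compact set.

If the claim failed, it would fail with $C_1\to\infty$ along a sequence on which the data converge and $k$ is either constant or increasing to infinity. Continuity in the data rules out the first case. In the second case, write each trained tap as its initial value plus a sum of outer products. The reference run and its $m$th moments then form a computation of the kind above, so the moments converge. This proves the claim.

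**Coupling.** Take $R=\sqrt T(C_1+1)$, and let $\tau\ge1$ bound $\eta$ times the number of trials. For large $N/k$, Lemma 0.2 and Theorem 0.1 hold in all circuits with probability at least $1-p/2$.

In each circuit put
$$H=[V_0/g,\ J_0V_0/g^2,\ \dots,\ J_0^{T-1}V_0/g^T].$$
Lemma 0.2(a,b), applied to $\operatorname{Av}[Y^{\rm lin}_T(c)^2]$, gives $\|H^\top H-I\|=\tilde O(\omega)$. Write $H=O(H^\top H)^{1/2}$, where $O$ has orthonormal columns and depends only on $K_0$.

The matrix $UO$ has independent $\mathcal N(0,1/k)$ entries, and we take its blocks as the $G^{i,l}$. The tap $W_{0,l}$ is $(\alpha g)^{l+1}$ times block $l$ of $UH$. It is therefore within $\tilde O(\omega)$ of the initial reference tap.

**Comparison.** Let $E=C(k/N)^\nu\log^C(N/k)$, which bounds both this discrepancy and the right side of (4). List the finitely many quantities $y^i_n,h^i_n,z^i_n,f_n,\delta^i_n,\psi^i_n$ of all trials in the order in which they are computed. Suppose that those computed so far are within $\rho$ of their reference values, where $E\le\rho\le1$.

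The past stimuli and error signals of each circuit then have norm at most $R$, so Theorem 0.1 applies. Its filter $W_t$ is within $C\rho$ of the reference filter, by (3). By causality, entries of $h^i$ or $\delta^i$ that have not yet been computed may be set to zero.

The next quantity is thus within $C\rho$ of its reference value, unless it contains a product $\phi'(y)\psi$. Since $\phi'$ is bounded and Lipschitz, Hölder's inequality in normalized norms gives
$$\|\phi'(y)\psi-\phi'(\tilde y)\tilde\psi\|\le C\|\psi-\tilde\psi\|+\|\tilde\psi\|_m\,\|\phi'(y)-\phi'(\tilde y)\|_{2m/(m-2)}\le C\rho^{1-2/m}.$$

If the list has $D$ entries, all errors are therefore at most $CE^{(1-2/m)^D}$, provided $N/k$ is large enough to keep them below one. Since $D$ does not depend on $m$, we can choose $m$ with $\nu(1-2/m)^D>\zeta$. ∎

## Conclusion

In a weakly driven random circuit, one constant input per neuron does the same work under gradient descent as all of that neuron's incoming synapses. While the cumulative step size is small compared with $\sqrt{N/k}$, behaviour carries no leading-order information about how learning is divided between the two. Beyond that scale, synapses can reach responses that no constant input can. The model thus suggests that prolonged training and strong stimuli are the conditions under which to look for a difference.

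The results have limits. They assume a smooth curved activation, which excludes ReLU, and their constants depend on the trial length. Input learning is gradient descent on resting potentials, with outputs measured from rest. The constant in Theorem 0.3 also depends on the number of updates. Describing the two learning processes at the threshold itself, where $\tau$ is comparable to $\sqrt{N/k}$, remains open.
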